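# Linear Combinations Do Not Suffice for Compute–Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute–forward, a receiver decodes a function of several messages from which any one message can be recovered once the others are known. The algebraic theory of this problem takes the function to be a linear combination. This paper shows that the restriction can lose almost all of the capacity. We construct discrete memoryless multiple-access channels, with large alphabets and strictly positive transition probabilities, on which a polynomial function can be decoded at rates close to the cut-set bound. We then bound the rates of every code that decodes a sum in any abelian group, with arbitrary encoders and decoder. For arbitrarily large numbers of users $K$, such codes lose a factor of at least $K^{1/8}/110$ at a tuple of unequal rates; no channel admits a loss above $K$. At equal rates the loss is unbounded as the number of users grows, and there is a strict loss with two users. The coding scheme uses algebraic-geometry codes, and the many-user converse uses the polynomial Freiman–Ruzsa theorem.

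**Index Terms.** Compute–forward, linear codes, multiple-access channel, algebraic-geometry codes, converse theorems.

## I. Introduction

Körner and Marton [1] discovered that encoders sharing a linear code can convey a sum more cheaply than its summands. Nazer and Gastpar [2], [3] carried this idea to the multiple-access channel (MAC) and turned it into the relaying strategy known as compute–forward. Lim, Feng, Pastore, Nazer, and Gastpar [4], building on Padakandla and Pradhan [5], developed compute–forward for arbitrary memoryless MACs as a step towards an algebraic network information theory. Their analysis was later extended to any number of linear combinations [6], and shown to be tight for its own code ensemble when the combination is matched to the channel [7]. Further gains have come from real interference alignment [8] and quasi-structured codes [9].

These schemes have very different codebooks, but they all decode a function of the form
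$$u_1(m_1)+\cdots+u_K(m_K),$$
where each message $m_k$ is embedded in an abelian group. Niesen and Whiting [8] formulated the problem for arbitrary functions. That option is noted in [4, Remark 1] and set aside, in part because the known schemes are linear. Whether anything is lost in doing so is a question about the whole approach. It cannot be answered by improving a single-letter region, since the competitor is the best code of any blocklength that decodes a sum.

Noise is the reason to expect that nothing is lost. On a noiseless channel, the output is itself a decodable function. On a noisy channel, the combined transmissions must land in an error-correcting code although the users do not cooperate, and linearity is the standard way to arrange this.

In this paper, we show that linear combinations are insufficient even when every transition probability is positive. Theorem 1 gives a scheme for decoding polynomials of the messages over a class of noisy MACs. Theorem 2 exhibits a two-user channel on which this scheme beats every code that decodes a product in a group, abelian or not. Theorem 3, the main result, exhibits $K$-user channels on which the scheme nearly meets the cut-set bound, at unequal rates, while every code that decodes a sum falls short by a factor of order at least $K^{1/8}$. Theorem 4 deduces an unbounded gap at equal rates. The channels are designed for this purpose and have large alphabets. We make no claim about the Gaussian MAC.

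The scheme rests on the fact that a low-degree polynomial maps algebraic-geometry codewords to codewords of a somewhat larger code. This property is familiar from fault-tolerant and secure computation [10], [11].

Most of the work is in the converse. Although the function is a sum, the maps from messages to channel inputs are arbitrary. We first show that, when many users share a binary additive channel, the codewords of a typical user and their embeddings lie close to the graph of a linear map. This step uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [12], which was conjectured by Marton. We then show that such a graph cannot carry much information if the codeword has passed through many independent random matrices. For this we adapt the concave-curve method of Lovász and Simonovits [13] from sets to subspaces, choosing the subspaces as in the Harder–Narasimhan filtration [14].

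Several earlier results are related. Linear codes are insufficient for network coding [15], by a polynomial factor [16]. Those converses assume that the encoders are linear, which ours do not. Nonlinear relay maps have been used for uncoded two-way relaying [17], and non-abelian group codes have been compared with particular linear schemes [18]. Converses for computing a prescribed function appear in [19] for deterministic channels with a mismatched target, and in [20], [21] for modulo sums. The last two use the fact that one sum must be decodable under several channel realizations, which is also our starting point.

Logarithms are to base two, and $[1:n]=\{1,\dots,n\}$. Random matrices are boldface. We write $\epsilon_n$ for a sequence that tends to zero, and $A\bmod V$ for the coset of a subspace $V$ that contains $A$.

## II. Problem Statement

Consider a $K$-user discrete memoryless MAC $p(y|x_1,\dots,x_K)$. We call it *positive* if all of its transition probabilities are positive. A $(2^{nR_1},\dots,2^{nR_K},n)$ *computation code* consists of

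- message sets $\mathcal M_k$ of size $\lceil 2^{nR_k}\rceil$,
- encoders $x_k^n(m_k)$,
- a function $f(m_1,\dots,m_K)$ that is injective in each argument when the others are fixed, and
- a decoder that estimates the value of $f$ from $y^n$.

The messages $M_k$ are independent and uniform, and $F=f(M_1,\dots,M_K)$. A rate tuple is *achievable* if there is a sequence of codes whose average probability of error tends to zero.

**Definition 1.** A code *decodes a sum* if
$$f(m_1,\dots,m_K)=\sum_{k=1}^K u_k(m_k)$$
for some abelian group $\Gamma$ and injective maps $u_k:\mathcal M_k\to\Gamma$. The group may depend on $n$. We call $U_k=u_k(M_k)$ the *label* of user $k$. A tuple is *linearly achievable* if it is achievable by such codes. The suprema of the achievable and linearly achievable equal rates are denoted by $C$ and $C_{\rm lin}$.

**Remark 1.** Definition 1 places no restriction on the encoders or the decoder. It includes the problem of [4, Section II] over any field and for any coefficient matrix without a zero column: take as the label of user $k$ the tensor product of the $k$th column with that user's embedded message. In particular, it includes decoding all of the messages.

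**Remark 2.** Suppose that the receiver is a relay with a noiseless broadcast link of rate $R_0>\max_kR_k$, and that destination $k$ knows every message except $M_k$. The relay can broadcast a random bin index of its estimate of $F$. Each destination has only $|\mathcal M_k|$ candidates, so it recovers its message. Thus every achievable tuple yields end-to-end rates, whether or not $f$ is a sum. For $K=2$, this is two-way relaying.

By Fano's inequality and the injectivity of $f$, reliable codes satisfy
$$H(F|Y^n)\le n\epsilon_n,\qquad nR_k\le I\big(M_k;Y^n\,\big|\,(M_{k'})_{k'\ne k}\big)+n\epsilon_n. \tag{1}$$
The second inequality is the cut-set bound. It shows that $R_k$ is at most the capacity available to user $k$ when the other inputs are fixed in the best way. By time division, if $(R_1,\dots,R_K)$ is achievable, then every tuple below $(R_1,\dots,R_K)/K$ is linearly achievable. The loss is therefore never more than a factor of $K$.

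## III. Main Results

We begin with the coding theorem and then state the three separations.

### A. Computing a Polynomial

**Definition 2.** In a *polynomial MAC* over $\mathbb F_q$, each input $X_k$ is a vector over $\mathbb F_q$. The channel forms finitely many vectors
$$W_v=\Phi_v(X_1,\dots,X_K),\qquad v\in\mathcal V,$$
whose entries are polynomials over $\mathbb F_q$. Each $v$ has a survival probability $r_v\in(0,1)$. At each use, the channel draws $\Theta$ uniformly from $[0,1]$. If $\Theta\le r_v$, block $v$ *survives* and $Y_v=W_v$. Otherwise $Y_v$ is an independent uniform vector. The receiver observes $Y=(Y_v)_{v\in\mathcal V}$, but not $\Theta$.

Every polynomial MAC is positive. Given a weight $\rho(x)\ge0$ for each scalar input variable $x$, let $\deg_\rho\Phi_v$ be the largest total weight of a monomial in $\Phi_v$, counting variables with multiplicity.

**Theorem 1 (Polynomial Compute–Forward).** *Consider a polynomial MAC over $\mathbb F_q$ with $q$ a square. Suppose that, for every $k$, the Jacobian of $(\Phi_v)_v$ with respect to $x_k$ has full column rank at the origin. Suppose also that*
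$$\deg_\rho\Phi_v<r_v-\frac{\log3}{\log q},\qquad v\in\mathcal V. \tag{2}$$
*Then a rate tuple is achievable if, for every $k$,*
$$R_k<\sum_{x}\Big(\rho(x)-\frac1{\sqrt q-1}\Big)\log q,$$
*where the sum is over the scalar variables of user $k$.*

The proof is given in Section IV.

### B. Two Users

**Theorem 2 (Two-User Separation).** *Let $q\ge2^{10}$ be an odd square prime power. Consider the polynomial MAC with inputs $X_k=(A_k,B_k)\in\mathbb F_q^2$ and*
$$W_1=A_1+A_2,\qquad W_2=B_1+B_2+A_1^2A_2,\qquad (r_1,r_2)=(\tfrac14,\tfrac34).$$
*Then*
$$\log q-4\le C\le\log q,\qquad C_{\rm lin}\le\tfrac{19}{20}\log q+0.16.$$
*The last bound also holds if $f=u_1(m_1)u_2(m_2)$ is a product in an arbitrary group. In particular, $C_{\rm lin}<C$ for $q>2^{84}$.*

The proof is given in Section V.

### C. Many Users

**Theorem 3 (Polynomial Separation).** *For every integer $a\ge100$ and every $\eta\in(0,1/a]$, there is a positive MAC with $K$ users, $a^8\le K\le4a^8$, and there are numbers $R_1^*,\dots,R_K^*>0$, such that:*

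1. *The tuple $(1-\eta)(R_1^*,\dots,R_K^*)$ is achievable.*
2. *Every achievable tuple satisfies $R_k\le(1+\eta)R_k^*$ for all $k$.*
3. *Every linearly achievable tuple satisfies*
$$\frac1K\sum_{k=1}^K\frac{R_k}{R_k^*}\le\frac{90}a.$$

The tuple in part 1 must therefore be scaled down by a factor of at least $(1-\eta)a/90\ge K^{1/8}/110$ before it becomes linearly achievable. The rates $R_k^*$ differ widely across users. The next theorem removes this feature, at the cost of using many more users.

**Theorem 4 (Equal Rates).** *For every integer $a\ge100$, there is a positive MAC and a number $c>0$ such that*
$$\Big(1-\frac1a\Big)c\le C\le\Big(1+\frac1a\Big)c,\qquad C_{\rm lin}\le\frac{90}a\,c.$$

Theorems 3 and 4 are proved in Section VI.

## IV. Proof of Theorem 1

Write $q=\ell^2$. Garcia and Stichtenoth [22] constructed, for every $h\ge1$, a function field over $\mathbb F_q$ with genus $g\le\ell^h$ and at least $(\ell-1)\ell^h$ rational places. Choose distinct rational places $P_\infty,P_0,P_1,\dots,P_n$, where $n=(\ell-1)\ell^h-2$. We use the standard bounds on Riemann–Roch spaces [23, Chapter 1],
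$$\deg D+1-g\le\dim\mathcal L(D)\le\max(0,\deg D+1). \tag{3}$$

**Encoding.** A message of user $k$ consists of one function from $\mathcal L(\lfloor\rho(x)n\rfloor P_\infty-P_0)$ for each of its variables $x$. At time $i$, the user sends the values of these functions at $P_i$. By (3), each space has dimension at least $\lfloor\rho(x)n\rfloor-g$. Since $\limsup g/n\le1/(\ell-1)$, there are enough messages for large $h$.

**The function.** Let $f(m)=(\Phi_v(m))_v$, evaluated in the function field. If $m$ and $m'$ differ only in the message of user $k$, then
$$f(m)-f(m')=\mathsf J(m,m')(m_k-m_k'),$$
where $\mathsf J$ is a matrix of polynomials and $\mathsf J(0,0)$ is the Jacobian at the origin. All message functions vanish at $P_0$, so some maximal minor of $\mathsf J(m,m')$ is nonzero at $P_0$. Hence $\mathsf J(m,m')$ has full column rank over the function field, and $f$ is injective in $m_k$.

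**Decoding.** Fix $v$. Let $\delta=\deg_\rho\Phi_v$ and let $Q\ge q$ be the size of the alphabet of $W_v$. The entries of $w=\Phi_v(m)$ lie in $\mathcal L(\lfloor\delta n\rfloor P_\infty)$, and $W_{v,i}=w(P_i)$. By (2), we can choose $\zeta>0$ with $(r_v-\zeta-\delta)\log q>\log3$. The decoder looks for a unique vector with entries in this space that agrees with $Y_v^n$ in at least $(r_v-\zeta)n$ positions.

**Analysis of the probability of error.** By Hoeffding's inequality, $w$ passes this test except with exponentially small probability. Suppose that $w'\ne w$ passes it. Let $\mathcal A$ be its agreement set, and let $\mathcal B\subseteq\mathcal A$ be the positions in $\mathcal A$ where $w'-w$ vanishes.

By (3), at most $Q^{\delta n-|\mathcal B|+1}$ nonzero differences vanish on $\mathcal B$. At each position of $\mathcal A\setminus\mathcal B$, the output must take a prescribed wrong value, which has probability at most $1/Q$. There are at most $3^n$ pairs $(\mathcal A,\mathcal B)$. The probability that some $w'\ne w$ passes is therefore at most
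$$3^nQ^{1-(r_v-\zeta-\delta)n},$$
which decays exponentially. These bounds hold for every message tuple, so surplus messages can be discarded.

Consecutive blocklengths in this family have bounded ratio. For a general blocklength $n'$, repeat the longest code of length at most $\sqrt{n'}$ and apply the union bound. The rate loss and the error probability both vanish. ∎

## V. Proof of Theorem 2

**Bounds on $C$.** Give the $A_k$ weight $\frac14-\zeta$ and the $B_k$ weight $\frac34-\zeta$, with $\zeta$ slightly above $\log3/\log q$. Both Jacobians are the identity at the origin, and (2) holds. Theorem 1 gives
$$C\ge\log q-2\log3-\frac{2\log q}{\sqrt q-1}\ge\log q-4.$$

For the upper bounds, reveal $\Theta^n$ to the receiver. All entropies in this section are conditioned on $\Theta^n$. Let $Z(m_1,m_2)$ be the list of surviving symbols, and put $c=n\log q$. Then $H(Z)\le c$ and $H(F|Z)\le n\epsilon_n$. By (1), $C\le\log q$.

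**Bound for group products.** We use the quadrangle criterion for group tables [24]. Consider codes of equal rates $R$. Draw two independent messages $M_1^{(1)},M_1^{(2)}$ for user 1, and two for user 2. Let $Z_{jk}$ and $F_{jk}$ be the values of $Z$ and $f$ at $(M_1^{(j)},M_2^{(k)})$, all with the same $\Theta^n$. Write $\bar Z=(Z_{11},Z_{12},Z_{21},Z_{22})$.

In any group, $F_{22}=F_{21}F_{11}^{-1}F_{12}$. Also $H(F)\ge nR$, so $H(Z|F)\le c-nR+n\epsilon_n$. It follows that
$$H(\bar Z)\le3c+H(F_{22}|Z_{11},Z_{12},Z_{21})+H(Z_{22}|F_{22})\le4c-nR+4n\epsilon_n. \tag{4}$$

We now bound $H(\bar Z)$ from below. Given $M_1^{(1)}$, the values $F_{11},F_{12},F_{21}$ determine the other three messages. Therefore
$$H(\bar Z|M_1^{(1)})\ge3nR-3n\epsilon_n. \tag{5}$$
Let $T$ be the list of $A$-symbols of the codeword of $M_1^{(1)}$ at the times when $W_1$ survives. Given $M_2^{(1)}$, the list $Z_{11}$ is determined by $T$ and the surviving symbols of $W_2$. Hence
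$$H(T)\ge nR-\tfrac34c-n\epsilon_n. \tag{6}$$

Consider a time at which $W_1$ survives, so that $W_2$ survives too. Let $\alpha,\alpha'$ and $\beta,\beta'$ be the $A$-symbols of the two codewords of users 1 and 2, respectively. From $\bar Z$ we can compute
$$\alpha+\beta,\qquad\alpha-\alpha',\qquad\beta-\beta',\qquad(\alpha^2-\alpha'^2)(\beta-\beta'),$$
the last as the alternating sum of the four values of $W_2$. Since $q$ is odd, these determine $\alpha$ unless $\alpha=\alpha'$ or $\beta=\beta'$.

Let $E_1$ equal $\alpha$ if $\alpha=\alpha'$, and a dummy symbol otherwise. Define $E_2$ from $\beta,\beta'$ in the same way. Then $(\bar Z,E_1,E_2)$ always determines $\alpha$. If $\alpha$ has pmf $p$, then $E_1$ takes the value $x$ with probability $p(x)^2$. The inequality $s\log(1/s)\le(\log e)/e$ gives
$$H(E_1)\le2\sum_xp(x)\cdot p(x)\log\frac1{p(x)}+\frac{\log e}e\le\frac{3\log e}e<1.6.$$
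The same holds for $E_2$, so $H(T|\bar Z)\le3.2\cdot n/4$.

Since $T$ is a function of $M_1^{(1)}$, we have $H(\bar Z)\ge I(T;\bar Z)+H(\bar Z|M_1^{(1)})$. With (5) and (6), this gives
$$H(\bar Z)\ge4nR-\tfrac34c-0.8n-4n\epsilon_n.$$
Comparing with (4) yields $5R\le\frac{19}4\log q+0.8$. ∎

## VI. Proofs of Theorems 3 and 4

### A. High-Level Overview

The users are divided into cells, and each cell has one output block. The block is a linear combination of the cell's inputs, with coefficients set by users in earlier cells. Earlier users have much smaller weights in Theorem 1, so the coefficients barely increase the degree.

If the receiver decodes a sum, then the sum of one cell's labels does not depend on the messages of the other cells. For that cell, the coefficients act as fading that its encoders do not know. The following lemma limits what can be computed under such fading. It makes no assumption about how the fading varies in time. This matters because the code designer chooses the codebooks that produce it.

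**Lemma 1 (Fading Lemma).** *Let $a\ge100$ be an integer, $t=a^4$, and $L=a^2$. Let $\Gamma$ be an abelian group. For $k\in[1:t]$, let $(X_k,U_k)$ be a finitely supported random pair in $\mathbb F_2^N\times\Gamma$, and let $\mathbf G_{k,1},\dots,\mathbf G_{k,L}$ be random invertible $N\times N$ binary matrices. Assume that the $t$ pairs and the $tL$ matrices are mutually independent. Put $\mathbf G_k=\mathbf G_{k,L}\cdots\mathbf G_{k,1}$ and*
$$\Delta=H\Big(\sum_kU_k\,\Big|\,\sum_k\mathbf G_kX_k,\ \mathbf G_1,\dots,\mathbf G_t\Big),\qquad\kappa=\frac1{tL}\sum_{k,l}\mathsf E\dim\ker(\mathbf G_{k,l}-\mathbf G'_{k,l}),$$
*where $\mathbf G'_{k,l}$ is an independent copy of $\mathbf G_{k,l}$. Then*
$$\frac1t\sum_kH(U_k)\le\frac{81N}a+4\Delta+\kappa.$$

The proof occupies Appendices A–C.

A code could switch off the fading by keeping the controlling users silent. We prevent this by arranging the cells along the lines of an affine plane. At any time, only the first active user on a line escapes the fading associated with that line.

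### B. The Channel

Put $t=a^4$ and $L=a^2$. Choose a prime $p\in[a^2,2a^2]$ and an integer $\lambda\ge8L/\eta$. The *cells* are the pairs $v=(j,y)\in[1:p]\times\mathbb Z_p$, and $j$ is called the *row* of $v$. Each cell contains users $(v,k)$, $k\in[1:t]$. Thus $K=p^2t\in[a^8,4a^8]$.

For $l\in[1:L]$, the predecessors of $v$ on the line of slope $l$ are
$$\mathcal P(v,l)=\{(j',\,y-l(j-j')):1\le j'<j\}.$$
Since $p$ is prime and $L\le p$, these $L$ sets are disjoint. Each cell is a predecessor of at most $L$ cells in each later row.

Set
$$b=2p\lambda^{2p},\qquad d_j=ab\,\lambda^{2(p-j)},\qquad r_j=\lambda^{j-p-1}.$$
Let $q$ be a power of $4$ large enough that
$$\frac{\log3}{\log q}<\frac{\eta r_1}4,\qquad\frac1{\sqrt q-1}<\frac{\eta r_1}2. \tag{7}$$
Let $\mathbb E_j$ be the field with $q^{d_j}$ elements, identified with $\mathbb F_q^{d_j}$. A user in row $j$ has input alphabet $\mathbb E_j^2$, so one input has $\nu_j=2d_j\log q$ bits. Put $c_j=r_j\nu_j$, and note that $c_{j+1}=c_j/\lambda$.

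For $s=(s_0,\dots,s_{b-1})\in\mathbb E_j^b$, let $\psi_s(z)=\sum_{h=0}^{b-1}s_hz^{q^h}$, as in Gabidulin's rank-metric codes [25]. Define a map on $\mathbb E_j^2$ by
$$\mathsf G_s(z_1,z_2)=\big(z_1+\psi_s(z_2),\ z_2+\psi_s(z_1+\psi_s(z_2))\big).$$
This map is $\mathbb F_q$-linear and invertible, and $\mathsf G_0$ is the identity. Since $\psi_s(z)$ is $\mathbb F_q$-bilinear in $(s,z)$, the matrix entries of $\mathsf G_s$ are polynomials of degree at most two in the $\mathbb F_q$-coordinates of $s$.

If $s\ne s'$, then $\psi_{s-s'}$ has at most $q^b$ roots. The equation $\mathsf G_sz=\mathsf G_{s'}z$ forces both $z_2$ and $z_1+\psi_s(z_2)$ to be roots. Hence
$$\dim_{\mathbb F_2}\ker(\mathsf G_s-\mathsf G_{s'})\le2b\log q\le\nu_j/a,\qquad s\ne s'. \tag{8}$$

The *control vector* $s(v,k,l)\in\mathbb E_j^b$ is the concatenation of the inputs $X_{v',k}$, $v'\in\mathcal P(v,l)$, padded with zeros. It fits because $2pd_1\le bd_j$. The block of cell $v$ is
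$$W_v=\sum_{k=1}^t\mathsf G_{s(v,k,L)}\cdots\mathsf G_{s(v,k,1)}X_{v,k},$$
and it has survival probability $r_j$. This defines a polynomial MAC. Each user in row $j$ is assigned the reference rate $R^*=c_j$.

### C. Proof of Theorem 3

**Achievability.** Give each variable in row $j$ the weight $(1-\eta/2)r_j$. A monomial of $W_v$ contains one variable from row $j$ and at most $2L$ from earlier rows. Therefore
$$\deg_\rho\Phi_v\le r_j(1-\eta/2+2L/\lambda)\le r_j(1-\eta/4).$$
The Jacobian of $W_v$ with respect to $X_{v,k}$ is the identity at the origin. By (7) and Theorem 1, the rates $(1-\eta)c_j$ are achievable.

**Cut-set bound.** Reveal $\Theta^n$. The inputs of cell $v$ affect $W_v$ and at most $L$ blocks in each later row. The expected number of surviving bits in those later blocks is at most
$$nL\sum_{j'>j}c_{j'}\le\frac{nLc_j}{\lambda-1}\le n\eta c_j. \tag{9}$$
Block $v$ contributes $nc_j$ more, so (1) gives part 2.

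**Converse for sums.** We prove a slightly more general statement, which is also needed for Theorem 4. Let $O_v$ denote the messages of all users outside cell $v$, and let $j(v)$ be the row of $v$.

**Lemma 2.** *Consider independent messages and arbitrary encoders of length $n$ for this channel. For each cell $v$, let $U_{v,1},\dots,U_{v,t}$ be functions of the respective messages, with values in an abelian group $\Gamma_v$. If $H(\sum_kU_{v,k}|Y^n,O_v)\le n\epsilon$ for every $v$, then*
$$\frac1K\sum_{v,k}\frac{H(U_{v,k})}{nc_{j(v)}}\le\frac{90}a+\frac{4\epsilon}{c_p}.$$

*Proof.* Let $\alpha_{v,k,i}$ be the probability that two independent copies of the input of user $(v,k)$ at time $i$ differ. Call the user *quiet* at time $i$ if $\alpha_{v,k,i}\le1/a$. In that case one input value has probability at least $1-1/a$, so the input has entropy at most $1+\nu_j/a\le2\nu_j/a$.

Fix a cell $v$ in row $j$. Let $S$ be the set of times at which its block survives, and put $N=|S|\nu_j$, so that $\mathsf EN=nc_j$. By (9),
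$$H\Big(\sum_kU_{v,k}\,\Big|\,(W_{v,i})_{i\in S},\,O_v,\,\Theta^n\Big)\le n\epsilon+n\eta c_j. \tag{10}$$
Let $T_k$ list the inputs of user $(v,k)$ at its quiet times in $S$, and let $T=(T_1,\dots,T_t)$. Since the users are independent,
$$H(U_{v,k}|T,\Theta^n)\ge H(U_{v,k})-2nc_j/a. \tag{11}$$

Now condition on $(T,\Theta^n)$. The messages remain independent. Let $X_k\in\mathbb F_2^N$ list the inputs of user $(v,k)$ on $S$, with the quiet ones replaced by zero. Let $\mathbf G_{k,l}$ be block diagonal, with one block $\mathsf G_s$ for each time in $S$. At a time when user $(v,k)$ is not quiet, $s$ is the actual control vector $s(v,k,l)$. At a quiet time, $s$ is a fresh uniform vector, which has no effect on $\mathbf G_kX_k$.

The matrices $\mathbf G_{k,l}$ depend on disjoint sets of users outside $v$, so the independence hypothesis of Lemma 1 holds. The vector $(W_{v,i})_{i\in S}$ equals $\sum_k\mathbf G_kX_k$ plus a function of $(T,O_v,\Theta^n)$. Moreover, $O_v$ is independent of the cell's messages and affects $\sum_k\mathbf G_kX_k$ only through the matrices. Averaging over the conditioning, (10) gives
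$$\mathsf E\Delta\le n\epsilon+nc_j/a.$$

To bound $\kappa$, consider the probability that two independent copies of the vector $s$ used in $\mathbf G_{k,l}$ at time $i$ coincide. At a quiet time it is at most $1/a$. At any other time it equals
$$\prod_{v'\in\mathcal P(v,l)}(1-\alpha_{v',k,i})\ \le\ a\,\alpha_{v,k,i}\prod_{v'\in\mathcal P(v,l)}(1-\alpha_{v',k,i}).$$
Together with (8), this gives $\mathsf E\kappa\le nc_j(2/a+a\beta_v)$, where
$$\beta_v=\frac1{ntL}\sum_{i,k,l}\alpha_{v,k,i}\prod_{v'\in\mathcal P(v,l)}(1-\alpha_{v',k,i}).$$
Apply Lemma 1, average over $(T,\Theta^n)$, and use (11). We obtain
$$\frac1t\sum_k\frac{H(U_{v,k})}{nc_j}\le\frac{81+4+2+2}a+a\beta_v+\frac{4\epsilon}{c_p}. \tag{12}$$

Finally, fix $(i,k,l)$. The cells split into $p$ lines of slope $l$. Along each line, the corresponding terms of $\beta_v$ telescope:
$$\sum_{v\in\text{line}}\alpha_{v,k,i}\prod_{v'\in\mathcal P(v,l)}(1-\alpha_{v',k,i})=1-\prod_{v\in\text{line}}(1-\alpha_{v,k,i})\le1.$$
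The average of $\beta_v$ over the $p^2$ cells is therefore at most $1/p\le1/a^2$. Averaging (12) over the cells proves the lemma. ∎

For reliable codes that decode a sum, (1) gives the hypothesis of Lemma 2 with $\epsilon=\epsilon_n$. Injectivity gives $H(U_{v,k})\ge nR_{v,k}$. Letting $n\to\infty$ proves part 3. ∎

### D. Proof of Theorem 4

Take the channel above with $\eta=1/a$. Run $\lambda^{p-1}$ copies in parallel with independent noise, indexed by the strings in $[1:\lambda]^{p-1}$. For each original user $(v,k)$ in row $j$ and each string $\tau\in[1:\lambda]^{p-j}$, create a user $(v,k,\tau)$. This user supplies input $(v,k)$ in the $\lambda^{j-1}$ copies whose index begins with $\tau$. The resulting MAC is positive.

Put $c=c_1$, so that $\lambda^{j-1}c_j=c$ for all $j$. Using the polynomial scheme separately in each copy achieves the equal rate $(1-\eta)c$. Summing the count of surviving bits over a user's copies gives $C\le(1+\eta)c$.

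Now consider reliable codes that decode a sum at equal rate $R$. Regard the copies as additional time slots, so that the blocklength becomes $n'=n\lambda^{p-1}$. Merge the users $(v,k,\tau)$ over $\tau$, and give the merged user the tuple of their labels. The entropy of this tuple is at least $\lambda^{p-j}nR=n'c_jR/c$.

Given $O_v$, the outputs of the copies with prefix $\tau$ depend only on their own noise and on the messages of the users $(v,\cdot,\tau)$. The messages and outputs belonging to different prefixes are thus conditionally independent. Hence $H(\sum_kU_{v,k,\tau}|Y^{n'},O_v)$ does not change if we also condition on the cell's messages for the other prefixes. By (1), it is at most $n\epsilon_n$.

Summing over $\tau$ verifies the hypothesis of Lemma 2 for the merged users, with blocklength $n'$ and $\epsilon=\epsilon_n$. The lemma gives $R/c\le90/a$. ∎

## VII. Concluding Remarks

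A theory of compute–forward that covers all memoryless MACs cannot be confined to linear combinations. On the channels constructed here, better shaping, better decoding, and multi-letter extensions cannot close the gap, because the loss comes from the function being decoded.

Several questions remain open. The worst-case loss with $K$ users grows at least as $K^{1/8}$ and at most as $K$, and we do not know the exponent. We also do not know whether the loss at equal rates can be polynomial in $K$, or whether a loss occurs on a positive two-user MAC with binary inputs.

## Appendix A: A Linearization Lemma

Throughout the appendices, the components of an element of $\mathbb F_2^N\times\Gamma$ are called its *signal* and its *label*. Matrices act on the signal and leave the label unchanged. For a random element $A$, let $H_{\rm lab}(A)$ be the conditional entropy of its label given its signal. When $\Gamma$ is a vector space over $\mathbb F_2$ and $V$ is a subspace of $\mathbb F_2^N\times\Gamma$, put
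$$z(V)=\dim\big(V\cap(\{0\}\times\Gamma)\big).$$
Thus $z(V)=0$ exactly when $V$ is the graph of a linear map from a space of signals to labels.

In the setting of Lemma 1, write $A_k=(\mathbf G_kX_k,U_k)$, $\mathbf G=(\mathbf G_1,\dots,\mathbf G_t)$, and $N'=N+\Delta$. For a set $\mathcal S$ of users, let $A_{\mathcal S}=\sum_{k\in\mathcal S}A_k$. Conditioning on the users outside $\mathcal S$ in the definition of $\Delta$ gives
$$H_{\rm lab}(A_{\mathcal S}|\mathbf G)\le\Delta,\qquad H(A_{\mathcal S}|\mathbf G)\le N'. \tag{13}$$

We need two published results. For random elements $A,B$ of a finite $\mathbb F_2$-vector space, let
$$\mathrm d[A;B]=H(\tilde A+\tilde B)-\tfrac12H(A)-\tfrac12H(B),$$
where $\tilde A,\tilde B$ are independent copies of $A,B$.

- **Polynomial Freiman–Ruzsa theorem** [12, Theorem 1.8]. There is a subspace $V$ such that a uniform element $D$ of $V$ satisfies $\mathrm d[A;D]+\mathrm d[B;D]\le11\,\mathrm d[A;B]$.
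- **Entropic Balog–Szemerédi–Gowers lemma** [12, Lemma A.2], after [26]. For jointly distributed $A,B$ and $Z=A+B$,
$$\sum_w\mathsf P(Z=w)\,\mathrm d\big[(A|Z=w);(B|Z=w)\big]\le3I(A;B)+2H(Z)-H(A)-H(B).$$

**Lemma 3.** *In the setting of Lemma 1, suppose that $\Gamma$ is a finite $\mathbb F_2$-vector space. Then there are subspaces $V_1,\dots,V_t$ such that*
$$\frac1t\sum_k\Big(2z(V_k)+2a\,H(A_k\bmod V_k\,|\,\mathbf G_k)\Big)\le2\Delta+\frac{75N'}a.$$

*Proof.* Let $\sigma_{j,k}$, $j\in[1:a^2+1]$, $k\in[1:t]$, be independent fair bits, independent of everything else. For a given $k$, put
$$B_j=\sum_{k'<k}\sigma_{j,k'}A_{k'},\qquad B^j=(B_1,\dots,B_j).$$
Let $\Omega$ consist of the bits and matrices of the users before $k$.

Choose $k\in[1:t]$ and $j\in[2:a^2+1]$ uniformly, and draw a value of $(B^{j-1},\Omega)$. Let $Q$ have the conditional law of $B_j$ given this value, and take $Q$ independent of $(A_k,\mathbf G_k)$. Below, $\mathsf E$ averages over these choices. By (13),
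$$\mathsf E\,H_{\rm lab}(Q)\le\Delta. \tag{14}$$

*Step 1: $Q$ has small doubling.* Fix $k$, and let $h_j=H(B_j|B^{j-1},\Omega)$. Consider the three variables $B_j$, $B_j+B_{j-1}$, and $B_{j-1}$. They sum to zero, as in the last step of the proof in [12]. The coefficient vectors of any two of them are independent and uniform. Hence, given $(B^{j-2},\Omega)$, each has entropy $h_{j-1}$, and each pair has mutual information $h_{j-1}-h_j$.

Apply the Balog–Szemerédi–Gowers lemma to the first two, conditionally on $(B^{j-2},\Omega)$. Given their sum $B_{j-1}$, they are translates of each other. So the average of $\mathrm d[Q;Q]$ for this $(k,j)$ is at most $3(h_{j-1}-h_j)$. These differences telescope, and $h_1\le N'$ by (13). Therefore
$$\mathsf E\,\mathrm d[Q;Q]\le3N'/a^2. \tag{15}$$

*Step 2: adding $A_k$ to $Q$ adds little entropy.* Let $E(k,j)$ be the joint entropy of the $j$ sums $\sum_{k'\le k}\sigma_{i,k'}A_{k'}$, $i\le j$, given all bits and matrices. For $\omega\in\mathbb F_2^j$, consider
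$$H(B^j+\omega A_k\,|\,\Omega,\mathbf G_k)-H(B^j|\Omega),$$
where $\omega A_k=(\omega_1A_k,\dots,\omega_jA_k)$. The average of this quantity over $\omega$ is $E(k,j)-E(k-1,j)$, and it vanishes at $\omega=0$.

It takes the same value at all $\omega\ne0$. Indeed, an invertible $j\times j$ binary matrix can map any nonzero $\omega$ to any other, and it preserves the uniform law of the coefficients of $B^j$. At $\omega=(0,\dots,0,1)$, the value is the average of $H(Q+A_k|\mathbf G_k)-H(Q)$. That average is therefore at most $2(E(k,j)-E(k-1,j))$. These differences telescope in $k$, and $E(t,j)\le jN'$. Therefore
$$\mathsf E\big[H(Q+A_k|\mathbf G_k)-H(Q)\big]\le\frac{2(a^2+1)N'}t\le\frac{4N'}{a^2}. \tag{16}$$

*Step 3: passing to a subspace.* Apply the polynomial Freiman–Ruzsa theorem to $(Q,Q)$. It gives a subspace $V$ such that an independent uniform element $D$ of $V$ satisfies
$$\big[H(Q+D)-H(Q)\big]+\big[H(Q+D)-H(D)\big]\le11\,\mathrm d[Q;Q].$$
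Both brackets are nonnegative.

The law of $Q+D$ is invariant under translation by $V$, and its signal has at least the entropy of the signal of $Q$. Hence
$$z(V)\le H_{\rm lab}(Q+D)\le H_{\rm lab}(Q)+11\,\mathrm d[Q;Q].$$
For any $A$ independent of $(Q,D)$, data processing gives $I(A;A+Q+D)\le I(A;A+Q)$. Hence
$$H(A\bmod V)=H(A+D)-H(D)\le H(A+Q+D)-H(D)\le H(A+Q)-H(Q)+11\,\mathrm d[Q;Q].$$

Apply the last inequality to $A_k$ conditionally on $\mathbf G_k$. By (14)–(16),
$$\mathsf E\,z(V)\le\Delta+\frac{33N'}{a^2},\qquad\mathsf E\,H(A_k\bmod V|\mathbf G_k)\le\frac{37N'}{a^2}.$$
For each $k$, choose $V_k$ among the possible $V$ to minimize the summand in the lemma. The claim follows because $66/a^2+74/a\le75/a$. ∎

## Appendix B: Subspaces under a Product of Random Matrices

**Lemma 4.** *Let $a\ge5$ be an integer and $L=a^2$. Let $\Gamma$ be a finite $\mathbb F_2$-vector space. Let $A=(X,U)\in\mathbb F_2^N\times\Gamma$ and the invertible matrices $\mathbf T_1,\dots,\mathbf T_L$ be independent. For a subspace $V^*$, put*
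$$\phi=H(\mathbf T_L\cdots\mathbf T_1A\bmod V^*\,|\,\mathbf T_1,\dots,\mathbf T_L).$$
*Then, with $\mathbf T_l'$ an independent copy of $\mathbf T_l$,*
$$H(U)\le\frac{5N}a+2z(V^*)+2a\phi+\frac1L\sum_l\mathsf E\dim\ker(\mathbf T_l-\mathbf T_l').$$

*Proof.* For $l\in[0:L]$ and $s\ge0$, define
$$f_l(V)=H(\mathbf T_l\cdots\mathbf T_1A\bmod V\,|\,\mathbf T_1,\dots,\mathbf T_l),\qquad\Lambda_l(s)=\min_V\big(f_l(V)+s\dim V\big).$$
The cosets of a vector modulo $V$ and $V'$ together determine its coset modulo $V\cap V'$. Each of them determines its coset modulo $V+V'$. By submodularity of entropy,
$$f_l(V+V')+f_l(V\cap V')\le f_l(V)+f_l(V'). \tag{17}$$

Each $\Lambda_l$ is nonnegative, nondecreasing, and concave. Since $f_l(V)=\mathsf Ef_{l-1}(\mathbf T_l^{-1}V)$, we have $\Lambda_l\ge\Lambda_{l-1}$. Put $\bar N=N+z(V^*)+a\phi$. Since $\dim V^*\le N+z(V^*)$,
$$\Lambda_l(s)\le\Lambda_L(s)\le s\bar N,\qquad s\ge1/a. \tag{18}$$

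Let $s_i=1/a+i/a^2$ for $i\in[0:a+1]$. For $l\in[1:L]$ and $i\in[1:a]$, let $V$ attain the minimum in $\Lambda_l(s_i)$. Put
$$V_1=\mathbf T_l^{-1}V,\qquad V_2=(\mathbf T_l')^{-1}V,\qquad g_{l,i}=\dim V-\mathsf E\dim(V_1\cap V_2).$$
Note that $\mathsf E\dim(V_1+V_2)=\dim V+g_{l,i}$.

*Step 1: the minimizers are nearly invariant on average.* Apply (17) to $V_1,V_2$. Then use $V_1+V_2$ as a candidate in $\Lambda_{l-1}(s_{i-1})$, and $V_1\cap V_2$ as a candidate in $\Lambda_{l-1}(s_{i+1})$:
$$\begin{aligned}2\Lambda_l(s_i)&\ge\mathsf E\big[f_{l-1}(V_1+V_2)+f_{l-1}(V_1\cap V_2)\big]+2s_i\dim V\\&\ge\Lambda_{l-1}(s_{i-1})+\Lambda_{l-1}(s_{i+1})+2g_{l,i}/a^2.\end{aligned}$$
By concavity and (18), the slope of $\Lambda_{l-1}$ on $[s_0,\infty)$ lies in $[0,\bar N]$. Its second differences along the grid therefore sum to at least $-\bar N/a^2$. Summing over $i$ gives
$$\frac2{a^2}\sum_ig_{l,i}\le2\sum_i\big(\Lambda_l(s_i)-\Lambda_{l-1}(s_i)\big)+\frac{\bar N}{a^2}.$$
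Now sum over $l$. Since $\Lambda_L(s_i)\le2\bar N/a$ for $i\le a$, the right side sums to at most $5\bar N$. Therefore
$$\frac1{aL}\sum_{l,i}g_{l,i}\le\frac{5\bar N}{2a}. \tag{19}$$

*Step 2: the minimizers are nearly graphs.* Some realization $V^\circ$ of $(\mathbf T_L\cdots\mathbf T_{l+1})^{-1}V^*$ has $f_l(V^\circ)\le\phi$. The matrices fix $\{0\}\times\Gamma$, so $z(V^\circ)=z(V^*)$. By the minimality of $V$ and (17),
$$s_i\big(\dim V-\dim(V\cap V^\circ)\big)\le f_l(V\cap V^\circ)-f_l(V)\le\phi.$$
Thus $V\cap V^\circ$ has codimension at most $a\phi$ in $V$, and
$$z(V)\le z(V^*)+a\phi. \tag{20}$$

*Step 3: a nearly invariant graph has few labels.* Let $V_0=V\cap(\mathbb F_2^N\times\{0\})$. If $(x,u)\in V_1\cap V_2$, then $(\mathbf T_lx,u)$ and $(\mathbf T_l'x,u)$ lie in $V$, so $((\mathbf T_l-\mathbf T_l')x,0)\in V_0$. The signals $x$ that occur here form a space of dimension at least $\dim(V_1\cap V_2)-z(V)$. Taking expectations,
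$$\dim V-\dim V_0\le g_{l,i}+z(V)+\mathsf E\dim\ker(\mathbf T_l-\mathbf T_l').$$
The left side is the dimension of the space of labels occurring in $V$. The coset of $\mathbf T_l\cdots\mathbf T_1A$ modulo $V$ determines $U$ up to this space. Also $f_l(V)\le\Lambda_l(s_i)\le2\bar N/a$. Hence
$$H(U)\le\frac{2\bar N}a+g_{l,i}+z(V)+\mathsf E\dim\ker(\mathbf T_l-\mathbf T_l').$$
Average over $(l,i)$ and use (19) and (20). The first three terms contribute at most $9\bar N/(2a)+z(V^*)+a\phi$. Since $9/(2a)\le1$, the lemma follows. ∎

## Appendix C: Proof of Lemma 1

Suppose first that $\Gamma$ is a finite $\mathbb F_2$-vector space. Apply Lemma 4 to each user $k$, with $\mathbf T_l=\mathbf G_{k,l}$ and with the subspace $V_k$ from Lemma 3. Averaging over $k$ gives
$$\frac1t\sum_kH(U_k)\le\frac{80(N+\Delta)}a+2\Delta+\kappa. \tag{21}$$

For a general abelian group, we show that the doubled labels $2U_k$ have little entropy. Condition on $\mathbf G$ throughout this paragraph. Write $A_{<k}$ and $A_{>k}$ for the sums of the $A_{k'}$ over $k'<k$ and $k'>k$, and put
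$$D_k=(A_k+A_{<k})+(A_k+A_{>k}).$$
The two summands are conditionally independent given $A_k$, so
$$I(A_k;D_k)\le I(A_k;A_k+A_{<k})+I(A_k;A_k+A_{>k}).$$
When summed over $k$, each term on the right telescopes to $H(\sum_kA_k)\le N'$. Since $2A_k=(0,2U_k)$, the variable $D_k$ has the same signal as $A_{<k}+A_{>k}$, and its label differs by $2U_k$. By (13), $H(2U_k|D_k)\le\Delta$. Therefore
$$\frac1t\sum_kH(2U_k)\le\frac{2N'}t+\Delta. \tag{22}$$

Now condition on the values of $2U_1,\dots,2U_t$. Independence is preserved, $\kappa$ is unchanged, and $\Delta$ does not increase on average. After subtracting a constant from each label, all labels have order at most two. They then generate a finite $\mathbb F_2$-vector space, so (21) applies. Averaging (21) over the conditioning and adding (22) gives
$$\frac1t\sum_kH(U_k)\le\frac{81(N+\Delta)}a+3\Delta+\kappa\le\frac{81N}a+4\Delta+\kappa.\qquad∎$$
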